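# Limits of Dual Control for Partially Observed Linear Dynamic Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

This paper determines how the least expected quadratic cost of dual control grows with the horizon $N$. The system has $m$ inputs and $\ell$ outputs, with fewer outputs than states. Its state and input matrices have a nondegenerate Gaussian prior, and the noise covariances and cost weights are positive definite. The cost is linear in $N$ exactly when $m,\ell\ge3$. One input or one output makes it $e^{\Theta(N\ln N)}$. Two inputs and at least two outputs make it $e^{\Theta(\sqrt N\ln N)}$, whereas two outputs and at least three inputs leave it polynomial. When the prior is truncated to a large ball, the last two rates become $e^{\Theta(\sqrt N)}$ and $\Theta(N^2)$. Learning therefore breaks the symmetry between actuators and sensors that holds for known parameters.

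Yatsenko [1] studies a Linear Dynamic System (LDS) with reducible Parametric Uncertainty (PU), meaning constant unknown matrices with a Gaussian distribution. He proposes an approximate dual control and compares it, on a variant of the example in [2], with the cost for known parameters. His simulations suggest that some problems are simple while others require active study, but he finds no criterion separating them. The purpose here is to find how far any control can improve on such approximations, and to obtain a criterion of this kind.

Earlier results concern different regimes. The uncertainty threshold of [3] is for parameters redrawn at every step. The Bayesian bound of [4] assumes measured states and a prior supported on a compact set of stabilizable systems. The output feedback bounds of [5,6] are local or refer to fixed parameter sets, and [7,8] show that learning can be exponentially expensive in the dimension. The closest work is [9], which gives a bounded cost ratio for a scalar continuous-time system with unknown gain on a fixed horizon. Heavy tails of control energy in random networks are studied in [10]. To my knowledge, none of this literature gives the growth of the optimal Bayesian cost when nearly uncontrollable and nearly unobservable systems are both admitted.

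The basic idea is that these two kinds of system are equally rare and equally expensive when $m=\ell$, but are not equally urgent. A weakly observed mode must grow before any controller can see it, which leaves time for identification. A weakly actuated mode grows while the controller searches for its gain.

The first part gives the definitions and the result, and bounds the joint distribution of the two weaknesses. The second part treats data processing. The last part proves the lower bounds and constructs the controls. Tests of rapidly increasing amplitude are borrowed from [7,9].

## Definitions

### *Linear Dynamic Systems*

The system is

$$x_{t+1}=Fx_t+Gu_t+w_t,\qquad z_t=Hx_t+v_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $H$ is a known $\ell\times n$ matrix of rank $\ell$, with $1\le\ell<n$. The noises are white, centered and Gaussian, with fixed positive definite covariances $Q,R$. The initial state is Gaussian. The initial state, the noises and $\theta=(F,G)$ are independent.

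A control $u_t$ is a measurable, possibly randomized, function of $z_0,\dots,z_t$. The cost is

$$\sum_{t=0}^{N-1}\big(|x_{t+1}|^2+|u_t|^2\big).$$

Fixed positive definite weights would change only the constants below.

### *Models of PUs and the Result*

*Definition 1.* The *Gaussian* prior is any nondegenerate Gaussian law on the entries of $\theta$. The *truncated* prior is this law conditioned on $\|\theta\|:=\max(\|F\|,\|G\|)\le\kappa_0$, for a fixed $\kappa_0\ge16$.

*Definition 2.* $J^*_N$ is the infimum of the expected cost over all controls. $J^\circ_N$ is the same infimum when the control may also depend on $\theta$. Both are averaged over the prior.

Throughout, $N$ is large. The constants $c,C>0$ may change between formulas and depend only on the fixed data above, including the dimensions. Numbered constants stay fixed.

**Theorem.** *Under these assumptions the optimal costs grow as follows.*

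| Inputs and outputs | $J^\circ_N$, either prior | $J_N^*$, Gaussian | $J_N^*$, truncated |
|---|---|---|---|
| $\min(m,\ell)=1$ | same class as $J^*_N$ | $e^{\Theta(N\ln N)}$ | $e^{\Theta(N)}$ |
| $m=2,\ \ell=2$ | between $cN^2$ and $N^C$ | $e^{\Theta(\sqrt N\ln N)}$ | $e^{\Theta(\sqrt N)}$ |
| $m=2,\ \ell\ge3$ | $\Theta(N^2)$ | $e^{\Theta(\sqrt N\ln N)}$ | $e^{\Theta(\sqrt N)}$ |
| $m\ge3,\ \ell=2$ | $\Theta(N^2)$ | between $cN^2$ and $N^C$ | $\Theta(N^2)$ |
| $m\ge3,\ \ell\ge3$ | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |

### *Weak Modes and Their Distribution*

*Definition 3.* Let $\mathcal C=[F^{n-1}G,\dots,G]$, let $\mathcal O$ be the stack of $H,HF,\dots,HF^{n-1}$, and let $\mathcal H=\mathcal O\mathcal C$. Writing $\sigma_n$ for the $n$-th singular value, put

$$a=\min(1,\sigma_n(\mathcal C)),\qquad b=\min(1,\sigma_n(\mathcal O)),\qquad \sigma=\sigma_n(\mathcal H).$$

These are positive almost surely. Put $\|x\|_c=\min\{|\xi|:\mathcal C\xi=x\}$.

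Given $\kappa\ge2$, write $X\preceq Y$ for $X\le\kappa^CY$. If $\|\theta\|\le\kappa$, then

$$ab\le\sigma\preceq\min(a,b),\qquad |x|\preceq\|x\|_c\le\min\Big(\frac{|x|}a,\frac{|\mathcal Ox|}\sigma\Big),\qquad |x|\le\frac{|\mathcal Ox|}b. \tag{2}$$

By the Cayley–Hamilton theorem, $F\mathcal C=\mathcal CS_1$ and $\mathcal OF=S_2\mathcal O$ for block companion matrices of norm $\preceq1$. Hence

$$x_t=\mathcal C\xi+\tilde x_t,\qquad |\xi|\le\sum_{s<t}\kappa^{C(t-s)}|u_s|,\qquad \tilde x_t=F^tx_0+\sum_{s<t}F^{t-1-s}w_s. \tag{3}$$

Put $S'=S_1^{2n}$ and $S=S_2^{2n}$, and fix $c_0$ so that both have norm at most $\kappa^{c_0}$.

Although $a$ and $b$ depend on the same matrix $F$, their tails multiply up to logarithms. This is the content of the first lemma.

**Lemma 1.** *Let $m,\ell\ge2$ and $\kappa,M\ge2$. The following Lebesgue integrals are over $\|\theta\|\le\kappa$.*

(a) $\int\min((ab)^{-2},M)\preceq\ln^C(2M)$.

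(b) *If $m\ge3$, then $\int a^{-5/2}\min(b^{-2},M)\preceq\ln M$. The same holds with $(a,m)$ and $(b,\ell)$ exchanged.*

(c) *If $m,\ell\ge3$, then $\int(ab)^{-11/4}\preceq1$.*

*Proof. Step 1: reductions.* The integrands are nonincreasing in $a$ and $b$. Dividing $\theta$ by $\kappa$ increases neither, and changes volume by a power of $\kappa$. So it suffices to integrate over $\|\theta\|\le1$.

At the price of a constant, $H$ may be assumed to have orthonormal rows. By orthogonal invariance, the integrals are the same for all such $H$. Any $H'$ with $\|H'\|\le1$ equals $TH_0$, where $\|T\|\le1$ and $H_0$ has orthonormal rows, and then $b(F,H')\le b(F,H_0)$. It therefore suffices to integrate over triples $(F,G,H)$ in the product of three unit balls.

On this set, Lebesgue measure and standard Gaussian measure are comparable, and transposition exchanges $(a,m)$ with $(b,\ell)$. We show that, for $0<\epsilon,\delta\le1$,

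$$\operatorname{vol}\{a\le\epsilon\}\le C\epsilon^m,\qquad \operatorname{vol}\{a\le\epsilon,\ b\le\delta\}\le C\epsilon^m\delta^\ell\ln^C\frac2{\epsilon\delta}. \tag{4}$$

*Step 2: one Krylov sequence.* Take $F,G$ standard Gaussian and $\epsilon\le1/2$. Put $A=F^T$ and $p(F)=\mathrm P\{a\le\epsilon,\|\theta\|\le1\mid F\}$. On this event, $|\mathcal C^Ty|\le C\epsilon$ for all unit vectors $y$ in a spherical cap of radius $\epsilon$.

Let $d_j(y)$ be the distance from $A^{j-1}y$ to the span of the preceding iterates, with $d_1=1$. Given $A$ and the products of $G^T$ with those iterates, $G^TA^{j-1}y$ is Gaussian with covariance $d_j^2I_m$. With $\varphi(d)=\min(1,\epsilon/d)^2$ and $y$ uniform on the sphere, this gives

$$p(F)\le C\epsilon^{m-n+1}\,1_{\{\|A\|\le1\}}\ \mathrm E_y\prod_{j=2}^n\varphi(d_j(y)). \tag{5}$$

Expose $A$ on one iterate at a time, as in the usual Hessenberg reduction of a Gaussian matrix. The ratios $d_{j+1}/d_j$ are independent $\chi_{n-j}$ variables. So the conditional density of $d_{j+1}$ is at most $Cd_{j+1}^{n-j-1}/d_j^{n-j}$. These bounds telescope, and $(d_2,\dots,d_n)$ has bounded density. Since $\int_0^\infty\varphi=2\epsilon$, the first bound in (4) follows.

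*Step 3: two Krylov sequences.* To estimate $\mathrm Ep^2$, take independent uniform unit vectors $y_1,y_2$ and put $y_{i+2}=Ay_i$. Let $\mathcal Y_i$ be the span of $y_1,\dots,y_i$, and let $r_i=\operatorname{dist}(y_i,\mathcal Y_{i-1})$. Given $y_1,\dots,y_{i-1}$, the vector $y_i$ is Gaussian with covariance $r_{i-2}^2I$, for $3\le i\le n+2$.

For $2\le j\le\lfloor n/2\rfloor+1$, define

$$\mathcal L_{2j-1}=\mathcal Y_{2j-3},\qquad \mathcal L_{2j}=\mathcal Y_{2j-4}+\mathbb Ry_{2j-2}.$$

Both spaces have codimension $k_{2j-1}=k_{2j}=n-2j+3$. Each $\mathcal L_i$ contains the earlier vectors of the same parity as $y_i$. Thus $t_i=\operatorname{dist}(y_i,\mathcal L_i)$ is a lower bound for the corresponding $d_j$.

Put $\tau=\epsilon^{2n}$. Each of $r_2$ and $r_i/r_{i-2}$, $3\le i\le n$, is below $\tau$ with probability at most $C\tau$. Outside an event of probability $C\tau$, therefore, $r_i\ge\tau^n$ for all $i\le n$. Let $I_i$ be the indicator of $|y_i|\le1$ and, when $i\le n$, of $r_i\ge\tau^n$.

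The projection of $y_i$ on $\mathcal L_i^\perp$ has conditional density at most $r_{i-2}^{-k_i}$. Write $L=\ln(2/\epsilon)$. If $k_i\le2$, integration over the unit ball gives

$$\mathrm E[\varphi(t_i)I_i\mid y_1,\dots,y_{i-1}]\le C\epsilon^{k_i}L\,r_{i-2}^{-k_i}.$$

If $k_i\ge3$, split the projection as $(q',q'')\in\mathbb R^{k_i-2}\times\mathbb R^2$, with the first factor inside $\mathcal Y_{i-1}^\perp$. This is possible because $n-i+1\ge k_i-2$. Then $t_i\ge|q''|$, and $r_i\ge\max(\tau^n,|q'|)$ when $I_i=1$. Integrating the two factors separately gives

$$\mathrm E[\varphi(t_i)\,r_i^{-(k_i-2)}I_i\mid y_1,\dots,y_{i-1}]\le C\epsilon^2L^2\,r_{i-2}^{-k_i}.$$

Since $k_{i+2}=k_i-2$, these inequalities can be applied successively, from the last index down to $3$. Each parity contributes $\epsilon^{n-1}$. The remaining factor is $\mathrm E[r_2^{-(n-1)};r_2\ge\tau^n]\le CL$.

Together with (5), this yields $\mathrm Ep^2\le C\epsilon^{2m}L^C$. Given $F$, the matrices $G$ and $H$ are independent, so the Cauchy–Schwarz inequality proves the second bound in (4). Dyadic summation gives (a) and (c).

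*Step 4: removal of the logarithms.* We use Hironaka's theorem in the following form [11, Chapter 2]. Given finitely many nonzero real polynomials, every point has a neighborhood that is the image of a proper analytic map, one-to-one off the zero set of their product. In suitable local coordinates on its domain, the polynomials and the Jacobian are monomials times nonvanishing functions.

On bounded sets, $a^2$ is comparable to $\det(\mathcal C\mathcal C^T)/\operatorname{tr}\operatorname{adj}(\mathcal C\mathcal C^T)$, and similarly for $b^2$. So finitely many charts suffice, in each of which

$$a\asymp\prod|s_i|^{\alpha_i},\qquad b\asymp\prod|s_i|^{\beta_i},\qquad |\text{Jacobian}|\asymp\prod|s_i|^{\gamma_i-1},$$

with $\alpha_i,\beta_i\ge0$ and $\gamma_i\ge1$. By scaling, (4) holds on every bounded set, and hence in these charts.

Let $m\ge3$. By (4), $a^{-\alpha}b^{-\beta}$ is integrable for $0\le\alpha<3$ and $0\le\beta<2$. Hence $\gamma_i\ge3\alpha_i+2\beta_i$. At most one index satisfies $\gamma_i=2\beta_i$, because two would give $\operatorname{vol}\{b\le\delta\}\ge c\delta^2\ln(1/\delta)$, contrary to the transposed first bound in (4). Every other index satisfies $\gamma_i-\frac52\alpha_i>2\beta_i$.

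Now integrate $a^{-5/2}1_{\{b\le\delta\}}$ first in the exceptional coordinate. If there is none, use $1_{\{b\le\delta\}}\le\delta^2b^{-2}$. In either case the result is at most $C\delta^2$ times a convergent integral. Dyadic summation gives (b). ∎

## Data Processing in LDS with PUs

### *Identification*

*Definition 4.* An estimate $\hat\theta$ is *$V$-accurate* if $\|\hat\theta\|\le\kappa$ and $\|H\hat F^k\hat G-HF^kG\|\le1/V$ for $0\le k<4n$. Hats denote quantities computed from $\hat\theta$.

Let $\chi(s)=\det(sI-F)$ and $B(s)=H\operatorname{adj}(sI-F)G$, and let $q$ be the forward shift. A *test of amplitude $U$* applies the impulses $Ue_1,\dots,Ue_m$, with $2n$ zero inputs before, between and after them. It returns a $\hat\theta$ with $\|\hat\theta\|\le\kappa$ that minimizes the largest norm of the residuals

$$\hat\varepsilon_t=\hat\chi(q)z_t-\hat B(q)u_t$$

computable within the test. Minimizers are chosen measurably.

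**Lemma 2.** *There is a constant $c_1$ with the following property. If $\|\theta\|\le\kappa$ and the noises during the test are bounded by $\omega$, then a test of amplitude $U\ge\kappa^{c_1}\omega V$ returns a $V$-accurate estimate, whatever its initial state.*

*Proof.* The true residual is $\varepsilon_t=H\operatorname{adj}(qI-F)w_t+\chi(q)v_t$, of norm $\preceq\omega$. By minimality, $|\hat\varepsilon_t|\preceq\omega$ too. Moreover,

$$\hat\chi(q)\varepsilon_t-\chi(q)\hat\varepsilon_t=(\chi\hat B-\hat\chi B)(q)u_t.$$

The polynomial on the right has degree less than $2n$, and the isolated impulses pick out each column of each coefficient. So its coefficients have norm $\preceq\omega/U$. Expanding $\hat B/\hat\chi-B/\chi$ in powers of $1/s$ proves the lemma. ∎

### *Correction of the State*

A *correction* with parameters $(\hat\theta,V,W)$, $V\ge1$, lasts $2n$ steps. The first $n$ inputs are zero, and the corresponding outputs are stacked in $Z$. The next $n$ inputs form the vector $\mathbf u$ that minimizes

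$$|\hat SZ+\hat{\mathcal H}\mathbf u|+|\mathbf u|/V\qquad\text{subject to }|\mathbf u|\le\kappa^{c_0}W.$$

Let $x$ and $x'$ be the states before and after the correction.

**Lemma 3.** *There is a constant $c_2$ with the following property. Suppose that $\|\theta\|\le\kappa$, that $\hat\theta$ is $V$-accurate, and that the noises during the correction are bounded by $\omega$. If $\mathcal Ox=\mathcal H\xi+d$ with $|\xi|\le W$, then*

$$|\mathcal Ox'|+|\mathbf u|/V\le\kappa^{c_2}\big(\omega+|d|+|\xi|/V\big). \tag{6}$$

*Proof.* Put $\Delta=\omega+|d|+|\xi|/V$, and let $O(\cdot)$ hide powers of $\kappa$. We have $Z=\hat{\mathcal H}\xi+O(\Delta)$. The matrix $\hat S\hat{\mathcal H}=\hat{\mathcal O}\hat F^{2n}\hat{\mathcal C}$ is within $n/V$ of $\mathcal OF^{2n}\mathcal C=\mathcal HS'$. For every $\mathbf u$, therefore,

$$\hat SZ+\hat{\mathcal H}\mathbf u=\mathcal H(S'\xi+\mathbf u)+O(\Delta+|\mathbf u|/V).$$

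The feasible choice $-S'\xi$ has objective value $O(\Delta)$. So at the minimizer both $|\mathbf u|/V$ and $\mathcal H(S'\xi+\mathbf u)$ are $O(\Delta)$. Finally,

$$\mathcal Ox'=S\mathcal Ox+\mathcal H\mathbf u+O(\omega)=\mathcal H(S'\xi+\mathbf u)+O(\Delta).\qquad∎$$

In particular, suppose that $V\sigma\ge2\kappa^{c_2}$ and $\|x\|_c\le W$. Then (2) and (6), with $d=0$, give

$$\|x'\|_c\le\tfrac12\|x\|_c+\tfrac12V\omega, \tag{7}$$

and all states and inputs during the correction are $\preceq\|x\|_c+V\omega$.

## Optimal Stochastic Control for LDS with PUs

### *Lower Bounds from a Weakly Actuated Mode*

Every state $x_{t+1}$ contains fresh noise, so $J^*_N\ge J^\circ_N\ge cN$. For stronger bounds, fix $\Lambda\ge2$ and consider

$$F=T^{-1}\begin{pmatrix}\lambda&0\\ f&F_2\end{pmatrix}T,\qquad G=T^{-1}\begin{pmatrix}g^T\\ G_2\end{pmatrix},\qquad T=\begin{pmatrix}1&\eta^T\\0&I\end{pmatrix}. \tag{8}$$

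Here $\Lambda\le\lambda\le\Lambda+1$, and $\eta,f,g,F_2,G_2$ range over unit balls.

The only eigenvalue outside the unit disc is $\lambda$, with left eigenvector $y=(1,\eta^T)^T$. So the parametrization is injective. Its Jacobian is $|\det(\lambda I-F_2)|\ge1$, and $\|\theta\|\le4(\Lambda+2)$. The Gaussian prior thus dominates $ce^{-C\Lambda^2}$ times Lebesgue measure in these coordinates. The truncated prior does so for $\Lambda=2$.

Fix all coordinates except $g$. Let $J(g)$ be the expected cost of a control, which may be assumed finite. The variable $\zeta_t=y^Tx_t$ satisfies $\zeta_{t+1}=\lambda\zeta_t+g^Tu_t+y^Tw_t$. Let $\mathrm E_t$ condition on the randomization and on the states and measurement noises up to time $t$. Then

$$\zeta_t=\lambda^{t-N}\mathrm E_t\zeta_N-\sum_{s=t}^{N-1}\lambda^{t-1-s}g^T\mathrm E_tu_s.$$

The Cauchy–Schwarz inequality gives the first bound below. For the second, apply $\mathrm E_t-\mathrm E_{t-1}$ to the identity, which turns its left side into $y^Tw_{t-1}$. Then use Cauchy–Schwarz and sum over the orthogonal martingale increments:

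$$J(g)\ge\frac{c\,\mathrm E\zeta_t^2}{\lambda^{2(t-N)}+|g|^2},\qquad J(g)\ge\sum_{t=1}^N\frac c{\lambda^{2(t-N)}+|g|^2}. \tag{9}$$

These bounds allow the control to know $\theta$. For $m=2$, integration over $g$ gives $J^\circ_N\ge cN^2$. For $m=1$ it gives $J^\circ_N\ge ce^{-C\Lambda^2}\Lambda^{N-1}$. Taking $\Lambda=\sqrt N$ or $\Lambda=2$ proves the lower bounds for one input.

Now let $m=2$, and let the control not know $g$. Changing $g$ from zero adds $e_1g^Tu_s$ to the mean of $x_{s+1}$. The likelihood ratio of the history up to time $t$ therefore has the form

$$\exp\Big(g^T\mu_t-\tfrac12(Q^{-1})_{11}\sum_{s<t}(g^Tu_s)^2\Big),$$

where $\mu_t$ is a function of the history that does not involve $g$. Put $D_t=1+\sum_{s<t}|u_s|^2$, and pair $g$ with $-g$. For every function $X\ge0$ of this history and every $\rho\le1$,

$$\int_{|g|\le\rho}\mathrm E^gX\,dg\ge c\,\mathrm E^0\big[X\min(\rho^2,1/D_t)\big].$$

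Let $K=\lfloor\sqrt N\rfloor$. Apply this with $X=|u_t|^2$ and $\rho=1$. Apply it also with $X=\zeta_K^2$ and $\rho=\lambda^{K-N}$, using the first bound in (9). The result is

$$\int J(g)\,dg\ge c\,\mathrm E^0\Big[\sum_{t<K}\frac{|u_t|^2}{D_t}+\zeta_K^2\,1_{\{D_K\le\lambda^{2(N-K)}\}}\Big].$$

When $g=0$, the variable $\zeta_K$ is Gaussian with variance at least $c\lambda^{2K-2}$. Hence $\zeta_K^2\ge c\lambda^{2K-2}$ with probability at least $1/2$. If the indicator vanishes, some $t<K$ has

$$1+|u_t|^2/D_t=D_{t+1}/D_t\ge\lambda^{2(N-K)/K}\ge\lambda^{2K-2}.$$

It follows that $J^*_N\ge ce^{-C\Lambda^2}\Lambda^{2K-2}$. Taking $\Lambda=N^{1/4}$ or $\Lambda=2$ proves the lower bounds for two inputs.

### *Lower Bounds from a Weakly Observed Mode*

Choose orthonormal coordinates with $He_1=0$. Take $F$ to be the transpose of the matrix in (8), with any $\|G\|\le1$. Then $Fy=\lambda y$. The vector $h=Hy$ is a linear function of $\eta$ of rank $\ell$, so $\{|h|\le s\}$ has volume at least $cs^\ell$ for $s\le1$.

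Write $w_0=\zeta y+w'$, where $\zeta$ is a scalar Gaussian of small fixed variance, independent of $w'$. Condition on all random inputs, including $\theta$, except $\zeta$ and $v_1,v_2,\dots$. The measurements before time $t$ are then equivalent to $\lambda^{s-1}\zeta h+v_s$, $1\le s<t$. Also, $x_t-\lambda^{t-1}\zeta y$ is a function of those measurements. The posterior variance of $\zeta$ gives

$$\mathrm E[|x_t|^2\mid\theta]\ge\frac c{\lambda^{-2(t-1)}+|h|^2}.$$

Integrate over $\eta$ and sum over $t$. For $\ell=2$ this gives $J_N^\circ\ge cN^2$. For $\ell=1$ it gives $J_N^\circ\ge ce^{-C\Lambda^2}\Lambda^{N-1}$, and $\Lambda$ is chosen as for one input. All lower bounds in the theorem are now proved.

### *Zero Control and Control with Known Parameters*

The zero control costs at most $C^N\,\mathrm E(1+\|F\|)^{2N}$. This is at most $C^NN^N$ for the Gaussian prior and $C^N$ for the truncated one, which completes the first row of the table.

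Let $m,\ell\ge2$ and let $\theta$ be known. Put $\kappa=2+\lceil\|\theta\|\rceil$, and repeat corrections with $\hat\theta=\theta$, $V=\max(1,2\kappa^{c_2}/\sigma)$ and $W=\infty$. By (7), the expected cost is $\preceq N(ab)^{-2}$. The better of this control and the zero control costs

$$\preceq N\min\big((ab)^{-2},\kappa^{2N}\big).$$

Integrate over the shells of constant $\kappa$, on which the prior density is at most $Ce^{-c\kappa^2}$. Lemma 1(a) gives $J^\circ_N\le N^C$, and Lemma 1(b) gives $J_N^\circ\le CN^2$ when $\max(m,\ell)\ge3$.

### *Dual Control with Two Inputs or Two Outputs*

Put $\kappa=N$ for the Gaussian prior and $\kappa=\kappa_0$ for the truncated one. The parameters $r,\omega,W$ are specified below.

At stage $j=1,2,\dots$, put $V_j=r^j$ and perform a test of amplitude $U_j=\kappa^{c_1}\omega V_j$. Stop testing at the first stage with $V_j\hat\sigma\ge2\kappa^{c_2}+n$. From then on, repeat corrections with parameters $(\hat\theta,V_j,W)$.

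Let $\Omega$ be the event that $\|\theta\|\le\kappa$ and $|x_0|,|w_t|,|v_t|\le\omega$ for $t\le2N$. On $\Omega$, Lemma 2 gives $|\hat\sigma-\sigma|\le n/V_j$. Consequently,

$$V_j\preceq r/\sigma\ \text{ at every stage begun},\qquad V_j\sigma\ge2\kappa^{c_2}\ \text{ at the stopping stage}. \tag{10}$$

By (2), $1/a\preceq V_j$ and $1/b\preceq V_j$ at the stopping stage.

Suppose $r$ is at least a sufficiently large fixed power of $\kappa$. By (3), states and inputs in stage $j$ are $\preceq U_j$, and at its end

$$x=\mathcal C\xi+\tilde x,\qquad |\xi|\preceq U_j,\qquad |\tilde x|\le\omega\kappa^{c_3j}. \tag{11}$$

The constants in (10) and (11) do not depend on $r,\omega,W$.

*At least three inputs and at least two outputs.* Choose

$$r=\kappa^{c_4},\qquad \omega=\kappa^{c_5}\sqrt N,\qquad W=U_jV_j^2,$$

with $c_4\ge4c_3$ large and $c_5\ge1$ chosen afterwards. On $\Omega$, the state at the end of testing satisfies

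$$\|x\|_c\preceq\omega\big(V_j+V_j^{1/4}/a\big).$$

This is at most $W$ for large $c_4$. By (7), the inequality $\|x\|_c\le W$ persists.

Apply (7) with the actual largest noise in each correction, square, and sum. Add the geometric sum of the test costs. Since $V_j\preceq1/(ab)$, the total cost on $\Omega$ is

$$\preceq\Sigma\,a^{-5/2}b^{-2},\qquad \Sigma=N+\sum_{t\le2N}\big(|w_t|^2+|v_t|^2\big).$$

The same bound holds if testing lasts to the horizon.

The inputs never exceed $\omega\kappa^{CN}$, where $C$ is independent of $c_5$. So the cost on $\Omega$ is also at most a fixed power of $\kappa^N$. As $\Sigma\ge1$ is independent of $\theta$ and $\mathrm E\Sigma\le CN$, Lemma 1(b) bounds the contribution of $\Omega$ by $\kappa^CN^2$.

Without restriction to $\Omega$, the root mean square of the cost is at most $\omega^2\kappa^{CN}$, again with $C$ independent of $c_5$. We have $\mathrm P(\Omega^c)\le CNe^{-c\omega^2}$ for the truncated prior and $\mathrm P(\Omega^c)\le Ce^{-cN^2}$ for the Gaussian one. For large $c_5$, Cauchy–Schwarz shows that $\Omega^c$ contributes $o(1)$. Thus

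$$J_N^*\le\kappa^CN^2,$$

which completes the fourth row.

*At least two inputs and at least two outputs.* Choose

$$r=\kappa^{\sqrt N},\qquad\omega=N,\qquad W=r^{c_6}U_j,$$

with $c_6$ large. We claim that on $\Omega$ all states and inputs up to time $N$ are at most $r^C/(ab)$. By (10), this holds for the tests and for all inputs. If $\|x\|_c\le W$ at the end of testing, it holds for the later states by (7).

Suppose instead that $\|x\|_c>W$. Then (11) gives $|\tilde x|/a>W/2$, so

$$r^{c_6}V_j\le2\kappa^{c_3j}/a.$$

Since $1/a\preceq V_j$, this forces $c_3j\ge c_6\sqrt N-C$. Since $1/b\preceq V_j$ and $j\le N$, it also bounds $1/b$. Using (10), we obtain

$$\frac1{ab}\ge\kappa^{c_6N/(2c_3)},\qquad \frac1b\le\frac{\kappa^{CN}}a. \tag{12}$$

Apply (6) to the first correction with the decomposition (11), and to later ones with $\xi=0$. After every correction, $|\mathcal Ox|\le\kappa^{CN}$. These exponents $C$ do not depend on $c_6$. So for large $c_6$, (2) and (12) give

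$$|x|^2\le\frac{\kappa^{CN}}{b^2}\le\frac{\kappa^{C'N}}{ab}\le\frac1{(ab)^2}.$$

The claim follows, since the states within a correction are $\preceq|x|+W$.

The inputs never exceed $r^{N+C}$. The cost on $\Omega$ is therefore at most $r^C\min((ab)^{-2},\kappa^{CN^{3/2}})$, whose expectation is at most $r^C$ by Lemma 1(a). The root mean square of the cost is at most $e^{CN^{3/2}\ln N}$, while $\mathrm P(\Omega^c)\le Ce^{-cN^2}$. Thus

$$J^*_N\le\kappa^{C\sqrt N},$$

which completes the second and third rows.

### *Dual Control with at Least Three Inputs and Three Outputs*

Here a linear bound is required, so the thresholds must not depend on $N$. The control runs in episodes, each of which starts afresh at stage $1$. Stage $j$ uses

$$\kappa=2^j,\qquad V_j=\exp\big((6/5)^j\big),\qquad U_j=\kappa^{c_1+1}V_j,\qquad W_j=2^{j^3}V_j.$$

It consists of a test of amplitude $U_j$, one correction with parameters $(\hat\theta,V_j,W_j)$, and $n$ zero inputs. The episode ends if the last $n$ outputs have stacked norm at most $2^{j^3}$.

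Consider an episode starting at time $\tau$. Put

$$Y=1+|\mathcal Ox_\tau|,\qquad \rho=2+\|\theta\|+\sup_{s\ge0}\frac{|w_{\tau+s}|+|v_{\tau+s}|}{1+s}.$$

Let $j$ be the least integer such that $j\ge2\log_2\rho+c_7$ and $V_j\ge Y/(ab)$, where $c_7$ is large. Since $2\log_2(6/5)<1$,

$$V_j\le e^{C\rho}\big(Y/(ab)\big)^{6/5}. \tag{13}$$

The norm of $\theta$ and all noises in stages $1,\dots,j$ are at most $2^j$. All inputs before stage $j$ are at most $V_j$.

If stage $j$ is reached, its estimate is $V_j$-accurate. By (2) and (3), the state before its correction satisfies

$$\|x\|_c\le2^{Cj^2}\big(V_j+Y/\sigma+1/a\big)\le2^{C'j^2}V_j\le W_j.$$

By (6), the final outputs have norm at most $2^{Cj^2}\le2^{j^3}$. So the episode ends no later than stage $j$.

All states and inputs in the episode are at most $2^{Cj^3}V_j$. The stopping rule gives $Y'\le2^{Cj^3}$ for the next episode. Put $\Psi=(Y/(ab))^{5/2}$. Since $2^{Cj^3}$ grows more slowly than every positive power of $V_j$, (13) implies

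$$\text{episode cost}\le e^{C\rho}\Psi,\qquad \Psi'\le e^{C\rho}(ab)^{-5/2}\Psi^{1/11}.$$

The noises from time $\tau$ on are independent of $(\theta,x_\tau)$, and the supremum in $\rho$ has Gaussian tails. Hence $\mathrm E[e^{C\rho}\mid\theta,x_\tau]\le\Gamma:=C'e^{C'\|\theta\|}$.

Enlarge $C'$ so that $\mathrm E[Y^{5/2}\mid\theta]\le\Gamma$ in the first episode. Jensen's inequality and induction then give, in every episode,

$$\mathrm E[\Psi\mid\theta]\le\big(\Gamma(ab)^{-5/2}\big)^{11/10}.$$

Each episode thus has conditional expected cost at most $Ce^{C\|\theta\|}(ab)^{-11/4}$. This is integrable under either prior, by Lemma 1(c) and summation over shells. At most $N$ episodes meet the horizon, so $J^*_N\le CN$. The theorem is proved. ∎

### *Analysis*

The distance between the feedback laws of [1] and the optimum can be very large. Let the prior be Gaussian, with $G$ centered and independent of $F$. As long as the input is zero, the filter of [1] keeps the mean of $G$, and its covariances with $F$ and $x$, equal to zero. The feedback laws of [1] then return zero whenever their gains are defined.

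This is the familiar turn-off effect. By (8) with $\Lambda=\sqrt N$, the zero control costs at least $c^NN^N$, while for $m,\ell\ge3$ the optimum is $\Theta(N)$. In its simulations, [1] adds random probes when the gain becomes singular and tunes their amplitude by experiment. The theorem limits what any such choice can achieve.

The third and fourth rows of the table separate simple problems from complex ones. Their costs with known parameters have the same order, $N^2$. For the truncated prior, ignorance costs a bounded factor with two sensors and a factor $e^{\Theta(\sqrt N)}$ with two actuators.

## Conclusions

For a partially observed LDS with nondegenerate Gaussian PU and positive definite noises and weights, the numbers of inputs and outputs determine the growth class of the optimal cost. A bounded expected cost per step is attainable exactly when both are at least three. A polynomial cost is attainable exactly when there are at least three inputs and at least two outputs.

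Two polynomial exponents remain undetermined: that of $J^*_N$ for the Gaussian prior with $m\ge3$, $\ell=2$, and that of $J_N^\circ$ for $m=\ell=2$. The constants in the exponential rates are not identified. The controls use large inputs and a nonconvex fit, so they establish attainability rather than practical algorithms. Degenerate priors and terminal costs, as in the simulations of [1], are outside the theorem.
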